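\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\bmat}{\left(\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right)}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}

\title[Lower bounds for alternate minimization]{Alternate minimization and sharp lower bounds for scaling errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 15A45, 15A69, 11C20.}
\keywords{Alternate minimization, Sinkhorn limits, finite termination, operator scaling.}

\begin{document}

\begin{abstract}
Alternate row and column scaling of a nonnegative matrix is known to stop within two steps or not at all.
We prove a sharp quantitative form of this theorem: the first two errors give a geometric lower bound
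for all later errors, and the bound is attained in every dimension.
The same bound holds for the scaling of positive maps.
In contrast, the scaling of a $2\times2\times2$ array of positive integers can stop after any prescribed number of steps.
\end{abstract}

\maketitle

\section{The errors of the alternate minimization algorithm}

A matrix is \emph{admissible} if its coordinates are nonnegative and it has no zero row and no zero column.
We write $\row_i(A)$ and $\col_j(A)$ for the row and column sums of $A$.
Fix integers $m,n\ge2$ and vectors $\mbr=(r_1,\ldots,r_m)$ and $\mbc=(c_1,\ldots,c_n)$
with positive coordinates and equal sums. After division by the common sum, we may assume that
\[
\sum_{i=1}^m r_i=\sum_{j=1}^n c_j=1.
\]
An admissible $m\times n$ matrix is \emph{$(\mbr,\mbc)$-stochastic} if its row sums are the $r_i$
and its column sums are the $c_j$.
\emph{Row scaling} multiplies the $i$th row of $A$ by $r_i/\row_i(A)$ for every $i$, and
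\emph{column scaling} multiplies the $j$th column by $c_j/\col_j(A)$ for every $j$.

Let $A^{(0)}=A$ be admissible. The \emph{alternate minimization algorithm} obtains
$A^{(\ell)}=(a^{(\ell)}_{i,j})$ from $A^{(\ell-1)}$ by column scaling when $\ell$ is odd
and by row scaling when $\ell$ is even. (To begin with the rows, transpose.)
The \emph{length} of $A$ is the least $L$ for which $A^{(L)}$ is $(\mbr,\mbc)$-stochastic,
and is infinite if there is no such $L$.
We use the following convergence theorem of Sinkhorn~\cite{sink67}.

\begin{theorem}\label{thm:sinkhorn}
If all coordinates of $A$ are positive, then $A^{(\ell)}$ tends to an $(\mbr,\mbc)$-stochastic matrix.
\end{theorem}

For $\ell\ge1$, define the \emph{error} $e_\ell\ge0$ by
\[
e_\ell^2=
\begin{cases}
\displaystyle\sum_{i=1}^m r_i\Bigl(\frac{\row_i(A^{(\ell)})}{r_i}-1\Bigr)^2&\text{if $\ell$ is odd,}\\[3ex]
\displaystyle\sum_{j=1}^n c_j\Bigl(\frac{\col_j(A^{(\ell)})}{c_j}-1\Bigr)^2&\text{if $\ell$ is even.}
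\end{cases}
\]
Thus $e_\ell=0$ exactly when the length of $A$ is at most $\ell$.

In the \emph{doubly stochastic case} we have $m=n$ and $r_i=c_j=1/n$.
The matrices $nA^{(\ell)}$ are then the usual Sinkhorn iterates, and $e_\ell$ is the root mean square
distance from $1$ of their row sums or column sums. For example, if
\begin{equation}\label{eq:example}
A=\bmat 1&10&10\\1&1&1\\1&1&1\emat,
\end{equation}
then $3A^{(1)}$, $3A^{(2)}$, and $3A^{(3)}$ are
\[
\frac1{12}\bmat 4&10&10\\4&1&1\\4&1&1\emat,\qquad
\frac1{12}\bmat 2&5&5\\8&2&2\\8&2&2\emat,\qquad
\frac19\bmat 1&5&5\\4&2&2\\4&2&2\emat,
\]
and so $e_1=\sqrt2/2$, $e_2=\sqrt2/4$, and $e_3=\sqrt2/9$.

Nathanson~\cite{nath20} proved, in the doubly stochastic case, that a positive $2\times2$ matrix
of finite length has length at most $2$, and he found all such matrices.
Larger matrices of length $2$ were constructed by Ekhad and Zeilberger~\cite{ekha-zeil}
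and by Nathanson~\cite{nath19}.
The general two step theorem was proved by Reffel~\cite{reff14} in 2014
and again by Cohen and Nathanson~\cite{cohe-nath}.

\begin{theorem}\label{thm:twostep}
An admissible $m\times n$ matrix of finite length has length at most $2$.
Equivalently, if $e_2>0$, then $e_\ell>0$ for all $\ell$.
\end{theorem}

Theorem~\ref{thm:twostep} does not say how small the later errors can be.
In Section~\ref{sec:general} we replace its conclusion with the inequality $e_\ell\ge1/w_\ell$,
where $w_\ell$ is computed from $e_1$ and $e_2$ by a linear recurrence.
For every $\mbr$ and $\mbc$ there are positive matrices that give equality for all $\ell$.
One consequence is that the hypothesis of finite length can be weakened: if the algorithm converges
faster than every geometric progression, then it stops within two steps.
In Section~\ref{sec:square} we deduce that, in the doubly stochastic case, either $e_2=0$ or
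\[
\frac{e_\ell}{e_{\ell+1}}\le\max\Bigl(1,\frac{e_1}{e_2}\Bigr)+n-2
\qquad\text{for all $\ell\ge1$,}
\]
and we show that $n-2$ is the best constant.
Section~\ref{sec:maps} extends these inequalities, and with them the two step theorem,
to the operator scaling algorithm of Gurvits~\cite{gurv04}.
Section~\ref{sec:arrays} shows that there is no such theorem for arrays with three or more indices.

Much is known about upper bounds for the error. See Franklin and Lorenz~\cite{fran-lore},
Knight~\cite{knig08}, and, for recent work, He~\cite{he26} and Wang~\cite{wang26}.
The lower bounds known to us concern specially constructed families, as in~\cite{he26},
or matrices that have no exact scaling. The bounds proved here apply to every admissible matrix,
whether or not the algorithm converges.

\section{An inequality for three consecutive errors}

Products, inverses, and inequalities of vectors are taken coordinatewise, and $1$ also denotes
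a vector of ones. Put $E(x)=\sum_i r_ix_i$ if $x$ is indexed by the rows, and
$E(y)=\sum_j c_jy_j$ if $y$ is indexed by the columns.
On each of the two spaces we use the inner product $\langle x,x'\rangle=E(xx')$.

For $\ell\ge1$, let $u_\ell$ be the positive vector with coordinates $\row_i(A^{(\ell)})/r_i$
if $\ell$ is odd and $\col_j(A^{(\ell)})/c_j$ if $\ell$ is even. Put $z_\ell=u_\ell-1$. Then
\[
E(u_\ell)=1\qquad\text{and}\qquad e_\ell^2=\langle z_\ell,z_\ell\rangle .
\]
Define linear maps $T_\ell$ by
\[
(T_\ell x)_j=\frac1{c_j}\sum_i a^{(\ell)}_{i,j}x_i\quad\text{($\ell$ odd)},\qquad
(T_\ell y)_i=\frac1{r_i}\sum_j a^{(\ell)}_{i,j}y_j\quad\text{($\ell$ even)}.
\]
In each case the adjoint $T_\ell^*$ is given by the other formula.
The passage from $A^{(\ell)}$ to $A^{(\ell+1)}$ divides the rows or the columns by the coordinates
of $u_\ell$. Therefore, for $\ell\ge1$,
\begin{equation}\label{eq:relations}
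T_\ell(1)=1,\qquad T_\ell^*(1)=u_\ell,\qquad T_\ell(u_\ell^{-1})=u_{\ell+1},\qquad T_{\ell+1}^*(u_\ell)=1.
\end{equation}
Each coordinate of $T_\ell(x)$ is a weighted average of the coordinates of $x$, and so
\begin{equation}\label{eq:jensen}
T_\ell(x)^2\le T_\ell(x^2).
\end{equation}

The special case $z_{\ell+1}=0$ of the identity in the next lemma is the central computation of
Cohen and Nathanson~\cite{cohe-nath}. The first inequality is an instance of the standard
data processing inequality for the $\chi^2$-divergence.

\begin{lemma}\label{lem:identity}
For all $\ell\ge2$,
\[
e_{\ell+1}^2\le E(u_\ell^{-1})-1=\langle z_{\ell-1},z_{\ell+1}\rangle\le e_{\ell-1}e_{\ell+1}.
\]
In particular, $e_{\ell+1}\le e_{\ell-1}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:relations},
\[
1+\langle z_{\ell-1},z_{\ell+1}\rangle=\langle u_{\ell-1},T_\ell(u_\ell^{-1})\rangle
=\langle T_\ell^*(u_{\ell-1}),u_\ell^{-1}\rangle=E(u_\ell^{-1}).
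\]
By~\eqref{eq:relations} and~\eqref{eq:jensen},
\[
1+e_{\ell+1}^2=E\bigl(T_\ell(u_\ell^{-1})^2\bigr)\le E\bigl(T_\ell(u_\ell^{-2})\bigr)
=\langle T_\ell^*(1),u_\ell^{-2}\rangle=E(u_\ell^{-1}).
\]
The remaining inequality is the Cauchy--Schwarz inequality.
\end{proof}

We also need a lower bound for $E(u^{-1})$ in terms of the variance of $u$.
It combines the Laguerre--Samuelson inequality~\cite{samu68} with a classical two point
quadrature bound (compare Bai and Golub~\cite{bai-golu}).

\begin{lemma}\label{lem:moment}
Let $0<\mu\le1/2$, let $\lambda=\sqrt{(1-\mu)/\mu}$, and let $\gamma=\lambda-1/\lambda$.
Let $E(x)=\sum_i p_ix_i$, where $\sum_i p_i=1$ and $p_i\ge\mu$ for all $i$.
Let $u=1+z$ be a positive vector with $E(z)=0$, and put $e=\sqrt{E(z^2)}$.
Then $|z_i|\le\lambda e$ for all $i$, $e<\lambda$, and
\[
E(u^{-1})-1\ge\frac{e^2}{1+\gamma e-e^2},
\]
where the denominator is positive.
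Equality holds if every coordinate of $z$ is $\lambda e$ or $-e/\lambda$.
\end{lemma}

\begin{proof}
We may assume that $e>0$. If $\delta_i$ is the $i$th standard basis vector, then
\[
|p_iz_i|=|E(z(\delta_i-p_i))|\le e\sqrt{p_i(1-p_i)},
\]
and so $|z_i|\le\lambda e$. The vector $\lambda e-z$ is nonnegative and has positive mean.
Hence $\lambda e-e^2=E(u(\lambda e-z))>0$, that is, $e<\lambda$.

The numbers $P=1+\lambda e$ and $Q=1-e/\lambda$ are positive, and $PQ=1+\gamma e-e^2$.
The vector $g=(P-u)(u-Q)=(\lambda e-z)(z+e/\lambda)$ has mean $0$. Since $u\le P$, we have
\[
0\le E\Bigl(\frac{(P-u)(u-Q)^2}{u}\Bigr)=E(g)-Q\,E(g/u)=Q\bigl(PQ\,E(u^{-1})-(P+Q-1)\bigr).
\]
Therefore,
\[
E(u^{-1})\ge\frac{P+Q-1}{PQ}=1+\frac{e^2}{PQ},
\]
with equality if $u$ takes only the values $P$ and $Q$.
\end{proof}

Let $\mu_\ell=\min_i r_i$ for odd $\ell$ and $\mu_\ell=\min_j c_j$ for even $\ell$, and put
\begin{equation}\label{eq:gamma}
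\lambda_\ell=\sqrt{\frac{1-\mu_\ell}{\mu_\ell}}\ge1
\qquad\text{and}\qquad
\gamma_\ell=\lambda_\ell-\frac1{\lambda_\ell}\ge0.
\end{equation}
These numbers depend only on $\mbr$, $\mbc$, and the parity of $\ell$.
The two lemmas give $e_\ell<\lambda_\ell$ for $\ell\ge1$, and
\begin{equation}\label{eq:key}
e_\ell^2\le e_{\ell-1}e_{\ell+1}\bigl(1+\gamma_\ell e_\ell-e_\ell^2\bigr)\qquad\text{for $\ell\ge2$.}
\end{equation}

\section{Lower bounds for $m\times n$ matrices}\label{sec:general}

Inequality~\eqref{eq:key} allows the ratio $e_\ell/e_{\ell+1}$ to grow at every step.
To control the total growth, we use the conserved quantity that Vieta's formulae attach to a recurrence
$v_{\ell-1}v_{\ell+1}=F(v_\ell)$ with $F$ monic and quadratic.
Along the alternate minimization sequence this quantity is monotone.

\begin{theorem}\label{thm:main}
Let $A$ be an admissible $m\times n$ matrix with $e_2>0$. Then $e_\ell>0$ for all $\ell\ge1$, and the numbers
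\[
K_\ell=\frac{e_\ell}{e_{\ell+1}}+\frac{e_{\ell+1}}{e_\ell}
+\gamma_\ell e_{\ell+1}+\gamma_{\ell+1}e_\ell-e_\ell e_{\ell+1}
\]
satisfy $K_1\ge K_2\ge K_3\ge\cdots$. Define
\[
w_1=\frac1{e_1},\qquad w_2=\frac1{e_2},\qquad
w_{\ell+1}=K_1w_\ell-w_{\ell-1}-\gamma_{\ell+1}\quad(\ell\ge2).
\]
For all $\ell\ge1$ we have $w_\ell>0$,
\[
\frac{e_\ell}{e_{\ell+1}}<K_1,\qquad\text{and}\qquad e_\ell\ge\frac1{w_\ell}.
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:key}, if $\ell\ge2$ and $e_\ell>0$, then $e_{\ell-1}>0$ and $e_{\ell+1}>0$.
Hence all errors are positive. Put
\[
v_\ell=\frac1{e_\ell}\qquad\text{and}\qquad F_\ell=v_\ell^2+\gamma_\ell v_\ell-1.
\]
Lemma~\ref{lem:moment} gives $F_\ell>0$. For $\ell\ge2$, Lemma~\ref{lem:identity} and~\eqref{eq:key} give
\begin{equation}\label{eq:v}
v_{\ell-1}\le v_{\ell+1}\qquad\text{and}\qquad v_{\ell-1}v_{\ell+1}\le F_\ell.
\end{equation}
The definition of $K_\ell$ can be written
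\[
K_\ell=\frac{v_\ell^2+v_{\ell+1}^2+\gamma_\ell v_\ell+\gamma_{\ell+1}v_{\ell+1}-1}{v_\ell v_{\ell+1}}.
\]
Since $\gamma_{\ell-1}=\gamma_{\ell+1}$, it follows that
\begin{align}
v_\ell K_\ell&=v_{\ell+1}+\frac{F_\ell}{v_{\ell+1}}+\gamma_{\ell+1}&&(\ell\ge1),\label{eq:K}\\
v_\ell K_{\ell-1}&=v_{\ell-1}+\frac{F_\ell}{v_{\ell-1}}+\gamma_{\ell+1}&&(\ell\ge2).\notag
\end{align}
Subtracting and using~\eqref{eq:v}, we obtain
\begin{equation}\label{eq:difference}
v_\ell(K_{\ell-1}-K_\ell)=(v_{\ell+1}-v_{\ell-1})\Bigl(\frac{F_\ell}{v_{\ell-1}v_{\ell+1}}-1\Bigr)\ge0.
\end{equation}
Thus the sequence $(K_\ell)$ is nonincreasing. By~\eqref{eq:K},
\[
\frac{e_\ell}{e_{\ell+1}}=\frac{v_{\ell+1}}{v_\ell}<K_\ell\le K_1.
\]

From~\eqref{eq:v} and~\eqref{eq:K} we also obtain
\begin{equation}\label{eq:linear}
v_{\ell+1}+v_{\ell-1}+\gamma_{\ell+1}\le K_\ell v_\ell\le K_1v_\ell\qquad(\ell\ge2).
\end{equation}
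Suppose that $K_1<2$. Then $(v_\ell)$ is a concave infinite sequence of positive numbers, and so is nondecreasing.
By~\eqref{eq:linear}, its second differences are at most the negative constant $(K_1-2)v_1$.
Its first differences are then eventually negative, a contradiction. Therefore, $K_1\ge2$.

Put $D_\ell=w_\ell-v_\ell$. Then $D_1=D_2=0$ and, by~\eqref{eq:linear},
\[
D_{\ell+1}-D_\ell\ge(K_1-2)D_\ell+(D_\ell-D_{\ell-1})\qquad(\ell\ge2).
\]
Induction gives $D_{\ell+1}\ge D_\ell\ge0$, and so $w_\ell\ge v_\ell>0$ for all $\ell$.
\end{proof}

\begin{corollary}\label{cor:fast}
Let $A$ be admissible, let $S=(s_{i,j})$ be $(\mbr,\mbc)$-stochastic, and put
$\Delta_\ell=\sum_{i,j}|a^{(\ell)}_{i,j}-s_{i,j}|$. If $e_2>0$, then
\[
\Delta_\ell\ge\frac{e_1}{\lambda_\ell K_1^{\ell-1}}\qquad\text{for all $\ell\ge1$.}
\]
In particular, if $\liminf_{\ell\to\infty}\Delta_\ell^{1/\ell}=0$, then $A$ has length at most $2$.
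\end{corollary}

\begin{proof}
Summing along rows or columns gives $\Delta_\ell\ge E(|z_\ell|)$.
By Lemma~\ref{lem:moment}, $e_\ell^2\le\lambda_\ell e_\ell E(|z_\ell|)$.
By Theorem~\ref{thm:main}, $e_\ell\ge e_1/K_1^{\ell-1}$.
\end{proof}

In the doubly stochastic case, Knight~\cite{knig08} bounded the asymptotic rate of convergence
for a fully indecomposable matrix from above by means of the second singular value of the limit.
Linearization at the limit does not exclude the rate $0$ when the limit is singular.
Theorem~\ref{thm:main} does exclude it.

\begin{theorem}\label{thm:rate}
Let $A$ be admissible, with $e_2>0$ and $e_\ell\to0$. Then
\[
\sigma=\lim_{\ell\to\infty}\frac{e_{\ell+1}}{e_\ell}
\]
exists, $0<\sigma\le1$, and $\sigma+1/\sigma=\lim_{\ell\to\infty}K_\ell\le K_1$.
If $S=(s_{i,j})$ is a limit point of $(A^{(\ell)})$, then $\sigma$ is a singular value
of the matrix $(s_{i,j}/\sqrt{r_ic_j})$.
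\end{theorem}

\begin{proof}
Put $\rho_\ell=e_{\ell+1}/e_\ell$. The positive nonincreasing sequence $(K_\ell)$ has a limit $K$,
and $\rho_\ell+1/\rho_\ell\to K$ because $e_\ell\to0$. By Lemma~\ref{lem:identity},
\[
e_{\ell+1}^2\le E(u_\ell^{-1})-1=E(z_\ell^2/u_\ell)=(1+o(1))e_\ell^2,
\]
and so $\limsup\rho_\ell\le1$. Hence $\rho_\ell$ tends to the unique $\sigma\in(0,1]$ with $\sigma+1/\sigma=K$.

Define $T$ by $(Ty)_i=r_i^{-1}\sum_j s_{i,j}y_j$. Its matrix in the orthonormal bases obtained by
normalizing the standard bases is $(s_{i,j}/\sqrt{r_ic_j})$.
Since $A^{(\ell+1)}-A^{(\ell)}\to0$, there is a sequence of even integers $\ell$ along which
$T_\ell\to T$ and $T_{\ell+1}\to T^*$. Passing to a subsequence, we may assume that
$z_\ell/e_\ell$, $z_{\ell+1}/e_{\ell+1}$, and $z_{\ell+2}/e_{\ell+2}$ tend to unit vectors $f$, $g$, and $f'$.
For all $\ell\ge1$, the relations~\eqref{eq:relations} give
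\[
z_{\ell+1}=T_\ell(u_\ell^{-1}-1)=-T_\ell(z_\ell)+O(e_\ell^2).
\]
Therefore, $\sigma g=-Tf$ and $\sigma f'=-T^*g$. It follows that
$\sigma\langle f,f'\rangle=-\langle Tf,g\rangle=\sigma$, and so $f'=f$. Thus $T^*Tf=\sigma^2f$.
\end{proof}

We now show that Theorem~\ref{thm:main} is exact for every possible value of $e_1$
when the second step nearly finishes the algorithm.

\begin{theorem}\label{thm:extremal}
Let $\mbr$ and $\mbc$ be arbitrary, and let $0<s<\lambda_1$. For every sufficiently small $t>0$
there is a positive $m\times n$ matrix with $e_1=s$ and $e_2=t$ such that
\[
K_\ell=K_1\qquad\text{and}\qquad e_\ell=\frac1{w_\ell}\qquad\text{for all $\ell\ge1$.}
\]
\end{theorem}

\begin{proof}
Number the rows and columns so that $r_1=\mu_1$ and $c_1=\mu_2$. The vectors
\[
\xi=(\lambda_1,-1/\lambda_1,\ldots,-1/\lambda_1)\in\R^m,\qquad
\eta=(\lambda_2,-1/\lambda_2,\ldots,-1/\lambda_2)\in\R^n
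\]
have mean $0$ and norm $1$. Define $A$ by
\begin{equation}\label{eq:extremal}
a_{i,j}=r_ic_j(1+s\xi_i)\Bigl(1+t\eta_j-\frac ts\,\xi_i\eta_j\Bigr).
\end{equation}
This matrix is positive for small $t$. Its column sums are $c_j$ and its row sums are $r_i(1+s\xi_i)$.
Hence $A^{(1)}=A$ and $z_1=s\xi$. Row scaling removes the factor $1+s\xi_i$, and so $z_2=t\eta$.

The quotient $a_{i,j}/(r_ic_j)$ depends only on whether $i=1$ and whether $j=1$,
and both scalings preserve this property. Since $E(z_\ell)=0$, the vector $z_\ell$ is a multiple of $\xi$
for odd $\ell$ and of $\eta$ for even $\ell$.
By Theorem~\ref{thm:main} and Lemma~\ref{lem:identity}, $\langle z_{\ell-1},z_{\ell+1}\rangle>0$.
It follows by induction that $z_\ell=e_\ell\xi$ for odd $\ell$ and $z_\ell=e_\ell\eta$ for even $\ell$.
Thus equality holds in Lemma~\ref{lem:moment} and in the Cauchy--Schwarz inequality of Lemma~\ref{lem:identity},
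and so $v_{\ell-1}v_{\ell+1}=F_\ell$ for all $\ell\ge2$.
By~\eqref{eq:difference}, the sequence $(K_\ell)$ is constant.
By~\eqref{eq:K}, the numbers $v_\ell$ satisfy the recurrence that defines $w_\ell$.
\end{proof}

For example, column scaling the matrix~\eqref{eq:example} gives the matrix~\eqref{eq:extremal}
with $s=\sqrt2/2$ and $t=\sqrt2/4$. Here $\gamma_\ell=\sqrt2/2$ and $K_1=3$. Solving the recurrence, we find that
\[
e_\ell=\frac{\sqrt2}{f_{2\ell}+1},
\]
where $f_2,f_4,f_6,\ldots=1,3,8,\ldots$ are the Fibonacci numbers of even index.
In the doubly stochastic case, no $3\times3$ matrix with the same first two errors has a smaller error at any step.

\section{The best constant for $n\times n$ matrices}\label{sec:square}

\begin{theorem}\label{thm:square}
In the doubly stochastic case, every admissible $n\times n$ matrix with $e_2>0$ satisfies
\begin{equation}\label{eq:square}
\frac{e_\ell}{e_{\ell+1}}\le\max\Bigl(1,\frac{e_1}{e_2}\Bigr)+n-2\qquad\text{for all $\ell\ge1$.}
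\end{equation}
For each $n\ge2$, the constant $n-2$ cannot be decreased, even for positive matrices.
\end{theorem}

\begin{proof}
We have $\lambda_\ell=\lambda=\sqrt{n-1}$ and $\gamma_\ell=\gamma=\lambda-1/\lambda$ for all $\ell$,
and $\gamma\lambda=n-2$. If $n=2$, then $\gamma=0$, and~\eqref{eq:key} shows that the ratios
$e_\ell/e_{\ell+1}$ decrease. This gives~\eqref{eq:square}.

Let $n\ge3$. Put $\rho=e_2/e_1$, and let $x\ge1$ be the right side of~\eqref{eq:square}.
Since $\gamma\ge\lambda/2$ and all errors are less than $\lambda$, we have
$\gamma(e_\ell+e_{\ell+1})\ge e_\ell e_{\ell+1}$. By Theorem~\ref{thm:main},
\[
\frac{e_\ell}{e_{\ell+1}}+\frac{e_{\ell+1}}{e_\ell}\le K_\ell\le K_1.
\]
It therefore suffices to prove that $K_1\le x+1/x$.

Suppose first that $\rho\le1$. Then $x=1/\rho+\gamma\lambda\le\lambda^2/\rho$.
Put $\delta=\lambda-e_1>0$. Since $1+\gamma e_1-e_1^2=\delta(e_1+1/\lambda)$, we have
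\begin{align*}
K_1-x&=\rho(1+\gamma e_1-e_1^2)+\gamma e_1-\gamma\lambda
=\delta\Bigl(\rho\Bigl(e_1+\frac1\lambda\Bigr)-\gamma\Bigr)\\
&\le\rho\delta\Bigl(e_1+\frac1\lambda-\gamma\Bigr)
=\rho\delta\Bigl(\frac2\lambda-\delta\Bigr)\le\frac\rho{\lambda^2}\le\frac1x.
\end{align*}

Suppose next that $\rho>1$. Then $x=\lambda^2$. Inequality~\eqref{eq:key} with $\ell=2$,
together with $e_3\le e_1$, gives $0<\rho^2-1\le e_2(\gamma-e_2)$. Hence $\gamma>e_2>e_1$ and
\[
(\gamma-e_1)(\gamma-e_2)\ge\frac{(e_2-e_1)(\rho^2-1)}{e_2}
=\frac{(\rho-1)^2(\rho+1)}{\rho}\ge\rho+\frac1\rho-2.
\]
Therefore,
\[
K_1=\rho+\frac1\rho+\gamma^2-(\gamma-e_1)(\gamma-e_2)\le\gamma^2+2=x+\frac1x.
\]
This proves~\eqref{eq:square}.

Finally, let $n\ge2$, fix $s\in(0,\lambda)$, and take the matrices of Theorem~\ref{thm:extremal} with $t\to0$.
By Theorems~\ref{thm:sinkhorn} and~\ref{thm:rate}, $e_{\ell+1}/e_\ell$ tends to a number $\sigma\le1$ with
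\[
\sigma+\frac1\sigma=K_1=\frac st+\gamma s+O(t).
\]
Thus $\sigma\le2/K_1=O(t)$ and
\[
\lim_{\ell\to\infty}\frac{e_\ell}{e_{\ell+1}}=\frac{e_1}{e_2}+\gamma s+O(t).
\]
Here $e_1/e_2>1$ for small $t$, and $\gamma s$ is arbitrarily close to $n-2$ when $s$ is close to $\lambda$.
\end{proof}

For example, the ratios $e_\ell/e_{\ell+1}$ for the matrix~\eqref{eq:example} are $2,9/4,22/9,\ldots$.
They tend to $(3+\sqrt5)/2$, and the bound~\eqref{eq:square} is $3$.

\section{Lower bounds for positive maps}\label{sec:maps}

Let $\mathcal A$ and $\mathcal B$ be finite direct sums of complex matrix algebras, each of dimension at least $2$.
On each of them fix a functional $E$ that is a linear combination, with positive coefficients,
of the traces of the summands, and that satisfies $E(1)=1$.
The Hermitian elements form a real inner product space with $\langle x,x'\rangle=E(xx')$.
A linear map $\Phi\colon\mathcal B\to\mathcal A$ is \emph{positive} if it preserves positive semidefiniteness.
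Its adjoint $\Phi^*$ is then also positive. We call a positive map $\Phi$ \emph{admissible} if $\Phi(1)$ and $\Phi^*(1)$
are invertible, and \emph{doubly stochastic} if $\Phi(1)=1$ and $\Phi^*(1)=1$.

Starting from an admissible map $\Phi_0=\Phi$, define
\begin{align*}
u_\ell&=\Phi_\ell^*(1),&\Phi_{\ell+1}(y)&=\Phi_\ell\bigl(u_\ell^{-1/2}\,y\,u_\ell^{-1/2}\bigr)&&\text{if $\ell$ is even,}\\
u_\ell&=\Phi_\ell(1),&\Phi_{\ell+1}(y)&=u_\ell^{-1/2}\,\Phi_\ell(y)\,u_\ell^{-1/2}&&\text{if $\ell$ is odd.}
\end{align*}
An admissible map and its adjoint preserve positive definiteness, and so every $\Phi_\ell$ is admissible.
For $\mathcal A=\mathcal B=M_n(\C)$ this is the algorithm of Gurvits~\cite{gurv04}.
For $\mathcal A=\C^m$ and $\mathcal B=\C^n$ it is the alternate minimization algorithm.

For $\ell\ge1$, put $z_\ell=u_\ell-1$ and $e_\ell=\sqrt{E(z_\ell^2)}$.
The map $\Phi_\ell$ is doubly stochastic exactly when $e_\ell=0$.
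Let $\mu_\ell$ be the least value of $E$ on a nonzero projection in $\mathcal A$ if $\ell$ is odd,
and in $\mathcal B$ if $\ell$ is even. Then $0<\mu_\ell\le1/2$.
Define $\lambda_\ell$ and $\gamma_\ell$ by~\eqref{eq:gamma}.

\begin{theorem}\label{thm:maps}
All conclusions of Theorem~\ref{thm:main} hold for every admissible positive map with $e_2>0$.
If $\mathcal A=\mathcal B=M_n(\C)$, then~\eqref{eq:square} also holds, and $n-2$ is the best constant.
In particular, if some $\Phi_\ell$ is doubly stochastic, or if only $\liminf e_\ell^{1/\ell}=0$,
then $\Phi_2$ is doubly stochastic.
\end{theorem}

\begin{proof}
Let $T_\ell=\Phi_\ell$ for even $\ell$ and $T_\ell=\Phi_\ell^*$ for odd $\ell$.
For all $\ell\ge0$ we have $u_\ell=T_\ell^*(1)$ and
\[
T_{\ell+1}(x)=u_\ell^{-1/2}\,T_\ell^*(x)\,u_\ell^{-1/2},\qquad
T_{\ell+1}^*(y)=T_\ell\bigl(u_\ell^{-1/2}\,y\,u_\ell^{-1/2}\bigr).
\]
Taking $x=1$, $y=1$, and $y=u_\ell$, we obtain the relations~\eqref{eq:relations} for $\ell\ge1$.
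They imply that $E(u_\ell)=\langle1,T_\ell(1)\rangle=1$.
Kadison's inequality~\cite{kadi52} states that $T(x)^2\le T(x^2)$ if $x$ is Hermitian and $T$ is a positive
linear map between unital $C^*$-algebras with $T(1)=1$. This is~\eqref{eq:jensen}.
The proof of Lemma~\ref{lem:identity} uses only these facts, and so that lemma holds.

By the spectral theorem, $u_\ell=\sum_i\theta_i\pi_i$, where the $\theta_i$ are positive and the $\pi_i$ are
nonzero, mutually orthogonal projections with sum $1$. Apply Lemma~\ref{lem:moment} to the vector
$(\theta_i)$ with the weights $p_i=E(\pi_i)\ge\mu_\ell$. We obtain $e_\ell<\lambda_\ell$ and~\eqref{eq:key}.

The proofs of Theorem~\ref{thm:main} and of~\eqref{eq:square} use no property of the errors except
$e_\ell<\lambda_\ell$, $e_{\ell+1}\le e_{\ell-1}$, and~\eqref{eq:key}.
For $M_n(\C)$ we have $\mu_\ell=1/n$. Both results therefore carry over.
An admissible $n\times n$ matrix $A$ has the same errors as the map that sends $y\in M_n(\C)$ to the diagonal
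matrix with $i$th diagonal coordinate $\sum_j a_{i,j}y_{j,j}$. Hence the constant $n-2$ cannot be decreased.
\end{proof}

\section{Limits for arrays in finitely many steps}\label{sec:arrays}

Let $A$ be a positive $n_1\times\cdots\times n_d$ array, where all $n_\nu\ge2$.
Its \emph{$\nu$th marginal} is the vector obtained by summing over all indices except the $\nu$th.
Fix positive target vectors $\mbr_\nu\in\R^{n_\nu}$, each with sum $1$.
The $\ell$th step of the algorithm multiplies the slices in direction $\nu\equiv\ell\pmod d$
by the constants that make the $\nu$th marginal equal to $\mbr_\nu$.
The \emph{length} of $A$ is the least number of steps after which all $d$ marginals equal their targets.
From then on the array does not change.

\begin{theorem}\label{thm:arrays}
Let $d\ge3$. For all targets $\mbr_1,\ldots,\mbr_d$ and every $k\ge1$, there is a positive
$n_1\times\cdots\times n_d$ array of length $dk+2$.

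For the targets $\mbr_1=\mbr_2=\mbr_3=(1/2,1/2)$ and every $L\ge1$, there is a $2\times2\times2$ array
of positive integers of length $L$.
\end{theorem}

\begin{proof}
For $\nu=1,2,3$, choose a function $\xi_\nu$ of the $\nu$th index that takes exactly two values and has
mean $0$ and variance $1$ with respect to $\mbr_\nu$. Then $\xi_\nu^2=1+g_\nu\xi_\nu$, where $g_\nu$ is the
mean of $\xi_\nu^3$. Let $I_\nu$ be the open interval of all $s$ such that $1+s\xi_\nu>0$.
For $s\in I_\nu$, the number $1+g_\nu s$ is the mean of $\xi_\nu^2(1+s\xi_\nu)$, and so is positive. Put
\[
\varphi_\nu(s)=-\frac{s}{1+g_\nu s}.
\]
The product $(1+s\xi_\nu)(1+\varphi_\nu(s)\xi_\nu)$ is constant.
Since the second factor has mean $1$, this constant is positive.
Thus $\varphi_\nu$ maps $I_\nu$ continuously into itself, fixes $0$, and reverses signs,
and $1/(1+s\xi_\nu)$ is proportional to $1+\varphi_\nu(s)\xi_\nu$.

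Choose $\varepsilon>0$ so that $1+\xi_1\xi_3(\varepsilon\xi_2-\beta)>0$ for all $\beta\in[0,\varepsilon]$.
For $(x,y,z)\in I_1\times I_2\times I_3$, consider the positive array
\[
B(x,y,z)=(\mbr_1\otimes\cdots\otimes\mbr_d)\bigl(1+\xi_1\xi_3(\varepsilon\xi_2-\beta)\bigr)
(1+x\xi_1)(1+y\xi_2)(1+z\xi_3).
\]
With $h=\varepsilon y-\beta$, its first three marginals, divided by their targets, are
\[
(1+x\xi_1)(1+zh\xi_1),\qquad
(1+y\xi_2)(1-\beta xz+\varepsilon xz\xi_2),\qquad
(1+z\xi_3)(1+xh\xi_3).
\]
These vectors are positive. Hence $zh\in I_1$, $1-\beta xz>0$, $\varepsilon xz/(1-\beta xz)\in I_2$, and $xh\in I_3$.
The other marginals are proportional to their targets.
Up to a constant factor, a step in direction $1$, $2$, or $3$ changes only $x$, $y$, or $z$, respectively,
and the other steps change nothing.

Fix $y_0\in I_2\cap(0,1)$ and a positive $z_0\in I_3$, and start with $B(0,y_0,z_0)$.
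Put $h_j=\varepsilon y_j-\beta$. Steps $dj+1$, $dj+2$, and $dj+3$ produce the parameters
\begin{equation}\label{eq:xyz}
\begin{gathered}
x_{j+1}=\varphi_1(z_jh_j),\qquad
y_{j+1}=\varphi_2\Bigl(\frac{\varepsilon x_{j+1}z_j}{1-\beta x_{j+1}z_j}\Bigr),\\
z_{j+1}=\varphi_3(x_{j+1}h_{j+1}).
\end{gathered}
\end{equation}
All of these are continuous functions of $\beta\in[0,\varepsilon]$.
If $z_j>0$ and $h_j>0$, then $x_{j+1}<0<y_{j+1}$, and $z_{j+1}$ has the sign of $h_{j+1}$.
In particular, every $h_j$ is positive when $\beta=0$.

Since $h_0$ vanishes at $\beta=\varepsilon y_0$, the product $h_0h_1\cdots h_k$ has a least zero
$\beta$, and $0<\beta<\varepsilon$. Fix this $\beta$. By continuity, $h_j\ge0$ for all $j\le k$.
If $h_j=0$ for some $j<k$, then $x_{j+1}=y_{j+1}=0$ and $h_{j+1}=-\beta<0$, a contradiction. Therefore,
\[
h_0,\ldots,h_{k-1}>0\qquad\text{and}\qquad h_k=0.
\]
It follows that $y_k=\beta/\varepsilon\ne0$ and $z_k=x_{k+1}=y_{k+1}=0$.
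After $dk+1$ steps the array is $B(0,y_k,0)$, whose second marginal is not $\mbr_2$.
After $dk+2$ steps it is $B(0,0,0)$, whose marginals all equal their targets. The length is $dk+2$.

For the second statement, take $d=3$, $\xi_\nu=(1,-1)$, and $\varepsilon=1/3$.
Then $I_\nu=(-1,1)$ and $\varphi_\nu(s)=-s$, and~\eqref{eq:xyz} is equivalent to
\[
x_{j+1}=-z_jh_j,\qquad x_{j+1}z_j=-\frac{y_{j+1}}{\varepsilon-\beta y_{j+1}},\qquad z_{j+1}=-x_{j+1}h_{j+1}.
\]
We solve these equations backwards from $z_{k-1}$ and $y_k=\beta/\varepsilon$.
The middle equation determines $x_k$. For $j=k-1,\ldots,0$ we then have
\[
h_j=-\frac{x_{j+1}}{z_j},\qquad y_j=\frac{h_j+\beta}{\varepsilon},\qquad
x_j=-\frac{z_j}{h_j},\qquad z_{j-1}=-\frac{y_j}{(\varepsilon-\beta y_j)x_j},
\]
where the last two formulae are omitted for $j=0$.
By the signs found above, no denominator vanishes at the solution just constructed.
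Replace $\beta$ and $z_{k-1}$ by sufficiently close rational numbers.
The formulae then give rational parameters in $(-1,1)$ that satisfy~\eqref{eq:xyz}, with $h_k=0$ and $y_k\ne0$.
Thus $B(0,y_0,z_0)$ is a positive rational array of length $3k+2$.

Given $L\ge1$, choose $k$ with $3k+2\ge L$, perform $3k+2-L$ steps, and renumber the directions cyclically
so that the next step is in direction $1$. The result is a positive rational array of length $L$.
Multiplication by a common denominator does not change the length.
\end{proof}

Corollary~\ref{cor:fast} also fails for arrays. For example, take $\beta=0$ in the $2\times2\times2$ construction.
The sequence $(t_j)=(y_0,z_0,x_1,y_1,z_1,\ldots)$ satisfies $t_{j+1}=-t_jt_{j-1}/3$,
and so the positive numbers $\log(3/|t_j|)$ satisfy the Fibonacci recurrence.
The arrays tend to $B(0,0,0)$ faster than every geometric progression, but never reach it.

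\section{Open problems}

\begin{problem}
Theorems~\ref{thm:main} and~\ref{thm:extremal} determine the least possible value of $e_\ell$
when $e_1$ is given and $e_2$ is given and sufficiently small. Find the least value for the remaining pairs $(e_1,e_2)$.
\end{problem}

\begin{problem}
The numbers $\gamma_\ell$ tend to infinity as the smallest coordinates of $\mbr$ and $\mbc$ tend to $0$.
How fast can the errors decrease, without vanishing, for a matrix with infinitely many rows and columns?
\end{problem}

\begin{problem}
For the targets $(1/2,1/2)$, let $L(H)$ be the greatest finite length of a $2\times2\times2$ array with
coordinates in $\{1,\ldots,H\}$. Theorem~\ref{thm:arrays} shows that $L(H)\to\infty$. What is its order of growth?
\end{problem}

\end{document}
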